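# Degrees of Population Growth in Markov Logic: The Two-Variable Case and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the polynomial rates at which the log-odds of a proposition can grow with the population size $n$ in a Markov logic network with fixed weights, when all other variables are summed out. First we consider networks with two logical variables per formula, allowing ordinary quantifiers, equality and hard formulae. We prove that the partition function is either eventually zero or $\exp(an^2+bn+O(\log^2 n))$, so the log-odds cannot grow like $\sqrt n$ or any other fractional power. Second we show that counting quantifiers add exactly the degrees between 0 and 1. Third we treat $d\ge3$ variables. The possible degrees are exactly $[0,d-1]\cup\{d\}$ for quantifier-free networks with finite weights, and exactly $[0,d]$ when quantifiers and hard formulae are allowed.

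## 1 Introduction

A Markov logic network (MLN) [Richardson and Domingos, 2006] is written down once and applied to populations of any size. Choosing its formulae therefore commits the modeler to a law for how predictions change as the population grows. Poole et al. [2012] worked out this law for an MLN with one logical variable: the probability of the query is the sigmoid of a linear function of $n$. They noted that longer clauses give squared and cubic growth. They then asked which parametrizations give growth of a given degree, and whether $\sqrt n$ growth is possible.

Later work bears on this question in several ways:

- When the parents of a variable are observed, relational logistic regression can represent polynomial decision thresholds [Kazemi et al., 2014]. This does not say what happens when unobserved variables are summed out.
- Large-population behaviour is known for particular families of MLNs [Poole et al., 2014; Mittal et al., 2019], for quantifier-free MLNs over one unary predicate [Koponen, 2025], and for hard knowledge about unary predicates [Grove et al., 1996].
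- With two logical variables, the partition function can be computed in time polynomial in $n$ [Van den Broeck, 2011; Van den Broeck et al., 2014; Beame et al., 2015], even with counting quantifiers [Kuželka, 2021]. These methods handle quantifiers with negative weights, and the resulting cancellations hide the dependence on $n$.

We take growth to mean growth of the argument of the sigmoid after summing out. The main result (Proposition 1) is an asymptotic formula for every two-variable MLN without counting quantifiers. We then find all the degrees of growth for the three kinds of MLN in Table 1.

| Variables per formula | No quantifiers, finite weights | Quantifiers and hard formulae | Counting quantifiers as well |
|---|---|---|---|
| $2$ | $\{0,1,2\}$ | $\{0,1,2\}$ | $[0,1]\cup\{2\}$ |
| $d\ge3$ | $[0,d-1]\cup\{d\}$ | $[0,d]$ | $[0,d]$ |

Table 1: The possible degrees of growth of the log-odds. Real weights, equality and any finite number of predicates are allowed throughout.

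## 2 Basic Definitions

An **MLN** is a finite set of first-order formulae, each of which either has a real weight or is **hard**. Formulae may use equality, but not function symbols or constants. A **world** assigns truth values to the ground atoms over a population of size $n$. Its weight is 0 if it violates a grounding of a hard formula. Otherwise its weight is $\exp(\sum_i w_iN_i)$, where $N_i$ is the number of true groundings of the formula with weight $w_i$. The **partition function** $Z_n$ is the total weight of all worlds.

An MLN has **$d$ variables** if each formula uses at most $d$ variable names, free or bound. Atoms that mention more than $d$ distinct individuals affect no formula, so we omit them from worlds. An MLN is **plain** if it has no quantifiers and no hard formulae. **Counting quantifiers** have the form "there are at least $c$ individuals $y$ such that". They are allowed only where we say so. Conjoining $y=y$ for a new free variable $y$ multiplies the number of true groundings of a formula by $n$.

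Let $q$ be a proposition (a predicate with no arguments). Its **log-odds** is
$$\Lambda_n=\log Z_n(q)-\log Z_n(\neg q),\qquad\text{so that}\qquad P_n(q)=\mathrm{sigmoid}(\Lambda_n).$$
Here $Z_n(q)$ and $Z_n(\neg q)$ are the partition functions obtained by substituting true and false for $q$. A hard formula can tie $q$ to any sentence of the logic being used.

**Definition 1.** The log-odds has **degree** $\alpha$ if $\Lambda_n$ is finite for all large $n$ and $\log(2+|\Lambda_n|)/\log n\to\alpha$.

We write $L=\log n$. For a unary predicate, $|R|$ is the number of individuals that satisfy it. For a vector, $|x|$ is the sum of the absolute values of its entries. Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on the model and may change from line to line.

## 3 Two Logical Variables

With three variables, square-root growth is easy to obtain.

**Example 1.** Consider the plain MLN
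$$\begin{array}{rl}3& R(x)\wedge y=y\\ -1& R(x)\wedge R(y)\wedge R(z)\\ w& q\wedge R(x).\end{array}$$
The worlds with $|R|=k$ have total weight $\binom nk e^{3nk-k^3}$, multiplied by $e^{wk}$ if $q$ is true. In both cases the ratio of term $k+1$ to term $k$ is at least $e^{\sqrt n}$ for $k\le\sqrt n-2$, and at most $e^{-\sqrt n}$ for $k\ge\sqrt n$. Hence $P_n(q)=\mathrm{sigmoid}(w\sqrt n+O(1))$.

This example builds a set of about $\sqrt n$ individuals and attaches $q$ to it. Two variables are enough to build such a set.

**Example 2.** Give $R(x)\wedge R(y)$ weight $-1$. Then $|R|=k$ has probability proportional to $\binom nk e^{-k^2}$, so typically $|R|=(\frac12+o(1))L$. Let each atom $\mathit{Friend}(x,y)$ be false independently with probability $1/e$. Define $S(x)$ to mean that $x$ has no friend in $R$. Then typically $|S|\approx ne^{-|R|}=n^{1/2+o(1)}$.

One might expect a weight $w$ on $q\wedge S(x)$ to give log-odds of degree $1/2$. It does not, because the new formula moves $|R|$. For $w>0$ the set $R$ collapses and $\Lambda_n=wn+O(L^2)$. For $w<0$ it expands and $\Lambda_n=O(L^2)$. The following result shows that no choice of further predicates and two-variable formulae can repair this.

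**Proposition 1.** *Consider any two-variable MLN, possibly with quantifiers and hard formulae. Either $Z_n=0$ for all large $n$, or there are real numbers $a$ and $b$ such that*
$$\log Z_n=an^2+bn+O(\log^2n).\tag{1}$$

In particular, this describes the number of models of any two-variable sentence over predicates of arity at most two. The proof has two steps. We replace the quantifiers by a positive product that is correct up to a constant factor, and then we locate the largest term of the resulting sum.

### 3.1 Accounting for the Quantifiers

We start with Scott's normal form [see Grädel et al., 1997]. Write $\forall$ as $\neg\exists\neg$. Working from the inside out, replace each subformula $\exists y\,\psi$ by a new atom $P(x)$, or by a new proposition if $x$ is not free in it. Add the hard formulae $\forall x\forall y(\psi\to P(x))$ and $\forall x\exists y(P(x)\to\psi)$. Each world extends in exactly one way, so $Z_n$ is unchanged.

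A finite sum of sequences satisfying (1) also satisfies (1), with the lexicographically largest pair $(a,b)$. We may therefore fix the values of all propositions.

The **type** of an individual consists of the truth values of the atoms that mention only it. The **link** between two individuals consists of the truth values of the atoms that mention both. The weighted formulae and the universal hard formulae give a weight $w_i\ge0$ to each type $i$, and a weight $w_{ij}(\tau)\ge0$ to each link $\tau$ between types $i$ and $j$.

What remains are at most $m$ **requirements** for each individual, where $m\ge1$ is a constant. The requirements depend on the individual's type. Each asks for some other individual, a **witness**, whose type and link lie in a given set.

Let $r_{ij}=\sum_\tau w_{ij}(\tau)$, and let $k=(k_i)$ count the individuals of each type. Up to a constant factor,
$$Z_n=\sum_{|k|=n}\frac{n!}{\prod_ik_i!}\prod_iw_i^{k_i}\,r_{ii}^{\binom{k_i}2}\prod_{i<j}r_{ij}^{k_ik_j}\;P(k).\tag{2}$$
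Here $P(k)$ is the probability that all requirements are met when the links are drawn independently with probabilities $w_{ij}(\tau)/r_{ij}$. Without $P(k)$, this is the usual lifted formula [Beame et al., 2015]. Call $k$ **feasible** if its term in (2) is positive.

Let $p_i(k)$ be the probability that one given individual of type $i$ meets all of its own requirements. Let $\pi\in(0,1)$ be a lower bound on all non-zero link probabilities. We use two facts.

**(F1)** Either $p_i(k)=0$ or $p_i(k)\ge\pi^m$. This holds because at most $m$ links are needed.

**(F2)** If $k$ and $k'$ differ only in coordinates where both are at least $t\ge2$, then $|p_i(k)-p_i(k')|\le m(1-\pi)^{t-1}$. Indeed, a requirement that one of those types can witness fails with probability at most $(1-\pi)^{t-1}$ in both cases. The other requirements do not involve those types.

By (F2), $p_i$ extends by limits to vectors with infinite coordinates.

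**Lemma 1.** *There is a constant $K$ such that feasibility of $k$ depends only on the numbers $\min(k_i,K)$. For feasible $k$,*
$$c\prod_ip_i(k)^{k_i}\le P(k)\le C\prod_ip_i(k)^{k_i}.$$

*Proof.* Let $k$ be feasible. Order the types that occur by increasing count, breaking ties arbitrarily. A link between different types is *owned* by its endpoint of the later type. Links within a type have no owner.

Call a requirement of type $i$ *upward* if an individual of type $i$ or of a later type witnesses it with positive probability. Let $D_x$ be the event that $x$ meets those of its requirements that are not upward. It depends only on links owned by $x$, so these events are independent. For $x$ of type $i$,
$$p_i(k)\le\Pr(D_x)\le p_i(k)+m(1-\pi)^{k_i-1}.$$
The upper bound now follows from $P(k)\le\prod_x\Pr(D_x)$, (F1), and the boundedness of $t(1-\pi)^t$.

For the lower bound, let $T$ be the number of types. Choose $K_0\ge m+2$ such that
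$$Tm\,t\,(1-\pi^{m+1})^{t-1}\le\tfrac12\quad\text{for all }t\ge K_0.$$
Call an individual *rare* if its type has count below $K_0$, and *common* otherwise. Fix a world of positive weight with counts $k$. Its *core* consists of the rare individuals and one witness for each of their requirements. (This adapts the kings and court of Grädel et al. [1997].) The core has at most $K=(m+1)TK_0$ members.

Let $F$ be the event that every link between a rare individual and a core individual is as in the fixed world. Then $\Pr(F)\ge\pi^{K^2}$, and on $F$ all requirements of rare individuals are met.

Let $y$ be common, and prescribe any link of positive probability between $y$ and another common individual $x$. Given $F$, this link and $D_y$ occur together with probability at least $\pi^{m+1}$. To see this, copy the links from $y$ to its witnesses in the fixed world. If $x$ is one of those witnesses, use an unused individual of the same type in its place.

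Likewise $\Pr(D_y\mid F)\ge\pi^m$ for common $y$ in the core, while $\Pr(D_y\mid F)=\Pr(D_y)$ outside the core. So the event that $F$ holds and $D_y$ holds for all common $y$ has probability at least $c\prod_ip_i(k)^{k_i}$.

Condition on that event. The families of links with different owners, and the unowned links, remain independent. An upward requirement of a common individual of type $i$ has at least $k_i-1$ candidate witnesses, all common. Each succeeds independently with probability at least $\pi^{m+1}$. By the choice of $K_0$, all such requirements are met with probability at least $1/2$. This proves the lower bound.

The argument used only the core of the fixed world, and the types and links of the witnesses of its common individuals. These can be copied into any population with the same values of $\min(k_i,K)$. So every such count vector is feasible too. □

### 3.2 Finding the Largest Term

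Divide the feasible vectors into finitely many **cells** according to the values $\min(k_i,K)$. In a cell, the coordinates in some set $I$ range over all integers that are at least $K$, and the others are fixed. If $I$ is empty for every cell, then $Z_n=0$ for large $n$.

Otherwise, since (2) has polynomially many terms, it suffices to prove (1) for the largest term in a cell with $I\neq\emptyset$. Shifting $n$ by a constant preserves the form (1). So we drop the fixed coordinates, regard $k$ as a vector indexed by $I$, and write $n=|k|$.

By Lemma 1 and Stirling's formula, the logarithm of the term for $k$ is $\Phi(k)+O(L)$, where
$$\Phi(k)=k^{\top}Ak+G_{p(k)}(k),\qquad G_p(x)=\sum_{i\in I}x_i\Big(\ell_i+\log p_i+\log\frac{|x|}{x_i}\Big).$$
Here $A_{ij}=\frac12\log r_{ij}$, which is finite by feasibility, and the $\ell_i$ are constants. The function $G_p$ is homogeneous of degree one. For $p\in[\pi^m,1]^I$ and non-negative real vectors with $|x|,|x'|\le n$,
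$$|G_p(x)-G_p(x')|\le C(1+|x-x'|)L.\tag{3}$$

Let $a$ be the maximum of $x^\top Ax$ over $x\ge0$ with $|x|=1$, and put $B_{ij}=a-A_{ij}$. Then $x^\top Bx\ge0$ for all $x\ge0$; that is, $B$ is copositive. Call $y\ge0$ a **zero** if $y^\top By=0$. A zero minimizes the form over the non-negative vectors, which gives the standard conditions
$$By\ge0,\qquad (By)_j=0\ \text{ whenever }y_j>0.\tag{4}$$
For each non-empty set $S$ that is the support of a zero, fix one such zero $z_S$ with $|z_S|=1$.

**Lemma 2.** *Every $k\ge0$ can be written as $\sum_S\lambda_Sz_S+u$, where $\lambda_S\ge0$, $u\ge0$ and $u^\top Bu\ge c|u|^2$.*

*Proof.* While the support of the current vector contains some $S$, subtract the largest multiple of $z_S$ that keeps the vector non-negative. The support shrinks at each step. At the end, no non-trivial zero is supported inside the support of the remainder $u$. The bound follows by compactness, since there are finitely many supports. □

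*Proof of Proposition 1.* Let $y$ be a zero with $|y|=1$. Let $v$ be a vector whose entries are $\infty$ on the support of $y$ and integers at least $K$ elsewhere. Define
$$f(y,v)=G_{p(v)}(y)-2\sum_{j:\,y_j=0}(By)_j\,v_j,\qquad b=\sup_{y,v}f(y,v).$$
By (F1) and (4), $b$ is finite. We show that $\max_{|k|=n}\Phi(k)=an^2+bn+O(L^2)$. Put $t=\lceil C_1L\rceil$, where $C_1$ is a large constant. In particular, we take it large enough that the error in (F2) is $O(1/n)$.

*Lower bound.* Choose $(y,v)$ with $f(y,v)\ge b-1/n$. Off the support of $y$, put $k_j=\min(v_j,t)$. On the support, put $k_j=\lceil ny_j\rceil+t$. Then reduce the coordinate with the largest $y_j$ so that $|k|=n$.

We have $|k-ny|=O(L)$, so (4) gives
$$k^\top Bk\le2n\sum_{j:\,y_j=0}(By)_jv_j+O(L^2).$$
By (F2), $p(k)=p(v)+O(1/n)$. Together with (3), this gives $\Phi(k)\ge an^2+nf(y,v)-O(L^2)$. None of the constants depends on $(y,v)$.

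*Upper bound.* Take any $k$ in the cell with $|k|=n$, and decompose it as in Lemma 2. Call $S$ *heavy* if $\lambda_S>t$. Call a heavy $S$ *conflicted* if $z_S^\top Bz_{S'}>0$ for some heavy $S'$. Let $y$ be the sum of $\lambda_Sz_S$ over the heavy sets that are not conflicted. By (4), $y$ is a zero. Put $h=k-y$, and let $\Delta$ be the sum of $\lambda_S$ over the conflicted sets.

By (4), all the numbers $z_S^\top Bz_{S'}$ and $z_S^\top Bu$ are non-negative. Each conflicted set has a conflicted partner whose coefficient exceeds $t$. Therefore
$$h^\top Bh\ge c\,t\Delta+c|u|^2,\qquad |h|\le\Delta+|u|+2^{|I|}t,$$
where $c$ does not depend on $C_1$.

Let $v$ be $\infty$ on the support of $y$ and equal to $k$ elsewhere. Then
$$k^\top Bk=2\sum_{j:\,y_j=0}(By)_jv_j+h^\top Bh.$$
On the support of $y$ we have $k_j\ge ct$. So $p(k)=p(v)+O(1/n)$ if $C_1$ is large. Using (3) to replace $k$ by $y$ in $G$, we obtain
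$$\Phi(k)-an^2-bn\le|y|\big(f(y/|y|,v)-b\big)+C(1+|h|)L-c\,t\Delta-c|u|^2.$$
The first term is at most 0, and is absent if $y=0$. For $C_1$ large, $CL\Delta\le ct\Delta$. Finally, $CL|u|-c|u|^2=O(L^2)$ and $Lt=O(L^2)$. □

### 3.3 Consequences for Prediction

**Proposition 2.** *In a two-variable MLN, suppose that $0<P_n(q)<1$ for infinitely many $n$. Then there are real numbers $a$ and $b$ such that, for all large $n$,*
$$P_n(q)=\mathrm{sigmoid}\big(an^2+bn+O(\log^2n)\big).$$
*So the log-odds has a degree, and that degree is 0, 1 or 2.*

*Proof.* Apply Proposition 1 to $Z_n(q)$ and $Z_n(\neg q)$. □

Thus a probability that is eventually positive is either exponentially small or at least $n^{-O(\log n)}$.

Proposition 2 also covers observations in fixed proportions. Suppose $R$ is observed true on $m_1n$ individuals and false on $m_2n$, for fixed integers $m_1$ and $m_2$. Group the individuals into $n$ bundles of the same composition, and treat each bundle as one individual. Use a copy of each predicate for each choice of positions within bundles, and expand the quantifiers over positions. The result is again a two-variable MLN.

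The error term in (1) cannot be reduced. It cannot in general be replaced by a third coefficient either.

**Example 3.** Partition the population into $R_1,R_2,S_1,S_2,S_3$, with $R_1$ and $R_2$ non-empty. Fix $\theta_1,\theta_2\in(0,1)$, and use the following factors:

- Each ordered pair of members of $R_1\cup R_2$, including equal ones, contributes $e^{-1}$.
- For $y\in R_i$, the atom $\mathit{Friend}(x,y)$ contributes $\theta_i^2$ if false and $1-\theta_i^2$ if true. For other $y$ it must be false.
- For $i=1,2$, each member of $S_i$ contributes $1/2$ and must have a friend in $R_i$.
- Each pair in $S_3\times R_i$ contributes $\theta_i$.

This is a two-variable MLN, and
$$Z_n=\sum_{k,l\ge1}\frac{n!\;e^{-(k+l)^2}}{k!\,l!\,(n-k-l)!}\Big(1-\tfrac12(\theta_1^k-\theta_2^l)^2\Big)^{n-k-l}\le e^{L^2/4+2}.$$
Let $\theta_1=e^{-1/8}$ and $\theta_2=\theta_1^\xi$, with $1<\xi<2$.

If $\xi$ is rational, a term with $k=\xi l$ and $k+l=L/2+O(1)$ shows that $\log Z_n\sim L^2/4$.

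If $\xi$ is a quadratic irrational, then $|k-\xi l|\ge c/l$. So $|\theta_1^k-\theta_2^l|\ge cn^{-1/4}/L$ whenever $k+l<L$, and the sum of those terms tends to 0. The other terms sum to at most $e^2$. Hence $Z_n$ is bounded.

For fixed $n$, $Z_n$ is continuous in $\xi$. By the Baire category theorem, some $\xi$ has both $\log Z_n>L^2/5$ infinitely often and $\log Z_n<L^2/10$ infinitely often. For this MLN $a=b=0$, and $\log Z_n/\log^2n$ has no limit.

## 4 Counting Quantifiers

Counting quantifiers can define permutations, and $n!$ does not have the form (1). Part of the gap between degrees survives nevertheless.

We use a theorem of Kopczyński and Tan [2015]. For a two-variable sentence with counting quantifiers, consider the vectors of sizes of its unary predicates in finite models. These vectors form a finite union of **linear sets**, which have the form $g_0+\mathbb Ng_1+\dots+\mathbb Ng_s$.

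**Proposition 3.** *For a two-variable MLN with counting quantifiers, there is a modulus such that, on each residue class, either $Z_n$ is eventually zero or $\log Z_n=an^2+O(n\log n)$. The number $a$ may depend on the class. Hence no degree lies strictly between 1 and 2.*

*Proof.* Name the quantified subformulae and fix the propositions, as in Section 3.1. Each requirement now asks for at least, or at most, a constant number of witnesses. Call a link *silent* if it has positive weight and is counted by no "at most" requirement of either endpoint. A world of positive weight has $O(n)$ links that are not silent. Let $r_{ij}$ be the total weight of the silent links between types $i$ and $j$, or 1 if there are none. Put $A_{ij}=\frac12\log r_{ij}$.

For feasible $k$, the worlds with counts $k$ have total weight $\exp(k^\top Ak+O(nL))$. For the upper bound, there are $e^{O(nL)}$ ways to choose the types and the links that are not silent, and we sum over the other links. For the lower bound, take one world of positive weight. Keep its links that are not silent, and $O(n)$ links that meet the "at least" requirements. All other links can be replaced by arbitrary silent links.

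It remains to maximize $k^\top Ak$ over the members of a linear set with $|k|=n$. Let $H$ be the convex hull of the vectors $g_i/|g_i|$ for $i\ge1$. Every such member is within $O(1)$ of $nH$. Conversely, suppose $n$ is large and congruent to $|g_0|$ modulo $\gcd(|g_1|,\dots,|g_s|)$. Rounding coefficients and making a bounded correction shows that every point of $nH$ is within $O(1)$ of such a member. So the maximum is $n^2\max_Hx^\top Ax+O(n)$. Now take a common modulus for the finitely many linear sets. □

Below degree 1, nothing is excluded. The construction combines a set of polynomial size with the logarithmic set of Example 2.

**Proposition 4.** *For every real $\alpha\in(0,1)$, some two-variable MLN with counting quantifiers has $\Lambda_n=\Theta(n^\alpha)$.*

*Proof.* Choose an integer $m\ge2$ with $\gamma=1-1/m>\alpha$. Use hard formulae to partition the population into directed paths with $m$ or $m-1$ vertices. Unary predicates record the length of the path and the position in it. Counting quantifiers make successors and predecessors unique. Let $S$ contain the first vertex of each shorter path.

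The number of worlds with $|S|=s$ is $u_s=n!/(s!\,j!)$, where $j=(n-(m-1)s)/m$ must be a non-negative integer. The ratio
$$\frac{u_{s+m}}{u_s}=\frac{j(j-1)\cdots(j-m+2)}{(s+1)\cdots(s+m)}$$
is at most $(n^\gamma/s)^m$. For $s\le n^\gamma$ it is at least $c\,(n^\gamma/(s+m))^m$. So $|S|\in[cn^\gamma,Cn^\gamma]$ with probability at least $1/2$, and $\Pr(|S|=s)\le e^{-2s}$ for $s>Cn^\gamma$.

Add predicates $R$, $\mathit{Friend}$ and $U$, which must be empty when $q$ is false. Put $\theta=e^{-(1-\alpha)}$ and $\lambda=e^{-(\gamma-\alpha)}$. When $q$ is true, use the following factors:

- $R(x)\wedge R(y)$ has weight $-1$.
- Only members of $R$ can be friends of an individual, and everyone must have a friend. For $y\in R$, the atom $\mathit{Friend}(x,y)$ contributes $\theta$ if false and $1-\theta$ if true.
- $U$ is a subset of $S$, and each pair in $U\times R$ contributes $\lambda$.

Then $\Lambda_n=\log\mathbb E\,F(|S|)$, where the expectation is over the path partitions and
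$$F(s)=\sum_k\binom nke^{-k^2}(1-\theta^k)^n(1+\lambda^k)^s.$$
For $k=L+h$ and $s\le Cn^\gamma$, the logarithm of the last two factors is at most
$$n^\alpha\big(Ce^{-(\gamma-\alpha)h}-e^{-(1-\alpha)h}\big).$$
This is $O(n^\alpha)$ uniformly in $h$, because $1-\alpha>\gamma-\alpha>0$. For $s\ge cn^\gamma$, taking $h$ within 1 of a large constant gives $\log F(s)\ge cn^\alpha$. For every $s$, $\log F(s)\le s+O(L^2)$. Combining these bounds with the distribution of $|S|$ proves the claim. □

## 5 Beyond Two Variables

### 5.1 Plain Networks

Plain networks always have a gap just below the top degree. The proof uses the averaging argument of Katona et al. [1964] and the usual blow-up construction of extremal graph theory.

**Proposition 5.** *A plain MLN with $d\ge2$ variables has $\log Z_n=an^d+O(n^{d-1})$ for some $a$.*

*Proof.* An atom that mentions exactly $d$ individuals occurs only in groundings on that set of individuals. So these atoms can be summed out separately for each set. There are $O(n^{d-1})$ other atoms, and $O(n^{d-1})$ groundings on fewer than $d$ individuals. Therefore
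$$\log Z_n=\binom nd\mu_n+O(n^{d-1}).$$
Here $\mu_n$ is the maximum, over assignments to the other atoms, of the average of a fixed real function of the induced $d$-element substructures.

Restricting to a random subpopulation shows that $\mu_n$ is non-increasing. Conversely, map $N$ individuals independently and uniformly into an optimal structure of size $n$, and pull back its atoms. Each $d$-element set is mapped injectively with probability $1-O(1/n)$. So $\mu_N\ge\mu_n-O(1/n)$ for all $N\ge n$, and $\mu_n=\lim_N\mu_N+O(1/n)$. □

To obtain irrational degrees, we make the network approximately solve the equation $g(t/2)=2^{-\kappa}g(t)$ along a hidden ordering of the population. A plain network cannot force a relation to be an ordering, so we first bound the effect of errors.

Let $\succ$ be any irreflexive relation on $N$ points. Let $V$ be the number of its directed 3-cycles, plus $N$ times the number of pairs that are related in both directions or in neither. Given a ranking of the points, call an ordered pair **wrong** if $\succ$ disagrees with "is ranked above" on that pair. The **length** of a pair is the distance between its ranks. Fox and Sudakov [2008] prove a related bound on the number of wrong pairs in a tournament.

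**Lemma 3.** *There is a ranking for which the wrong pairs have total length at most $CV$. If $\mathrm{err}(p)$ counts the wrong pairs containing the point $p$, then $\sum_p\mathrm{err}(p)^2\le CV$. Moreover, $\sum_\succ e^{-V}=e^{O(N\log N)}$.*

*Proof.* Repair the pairs that are related in both directions or in neither. Each has length at most $N$ and lies in at most $N$ triples, so it suffices to treat a tournament.

Rank the points $0,\dots,N-1$ so that their out-degrees $s_i$ are non-decreasing. By the formula of Kendall and Babington Smith [1940], $\sum_i(i^2-s_i^2)$ is twice the number of 3-cycles. Each arc $i\succ j$ with $i<j$ adds 1 to $s_i-i$ and subtracts 1 from $s_j-j$. Hence
$$\sum_i(i-s_i)(i+s_i)=\sum_{i<j,\ i\succ j}\big((j+s_j)-(i+s_i)\big)\ge\sum_{i<j,\ i\succ j}(j-i).$$
This proves the first claim. The second follows because a point has at most two others at each distance. For the third, $\succ$ is determined by the ranking and the set of wrong pairs, so the sum is at most $N!\prod_{i\ne j}(1+e^{-|i-j|/C})$. □

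**Lemma 4.** *Let $d\ge3$ and $\frac12<\beta<1$. Some plain $d$-variable MLN has a unary predicate $S$ such that*
$$\Pr(|S|=s)\le\exp\big(-c\,n^{d-2}\max(s,n^\beta)\big)\quad\text{for all }s\notin[cn^\beta,Cn^\beta].$$

*Proof.* Define $\kappa>1$ by $\beta=1-1/(2\kappa)$, and put $\lambda=2^{-\kappa}$. Give each individual $x$ two points, an *original* $x$ and a *copy* $x'$. Four binary predicates encode an irreflexive relation $\succ$ on these $2n$ points; atoms that would relate a point to itself are ignored. There are also unary predicates $U$ and $S$.

For a point $p$, let $\delta(p)$ count the originals $y$ with $p\succ y$. Let $\delta_U(p)$ count those that are also in $U$. Define
$$\begin{aligned}E={}&V+\sum_x\big(\delta(x')-\tfrac12\delta(x)\big)^2+\sum_x\big(\delta_U(x')-\lambda\delta_U(x)\big)^2\\&+n\big(|U|-n/\kappa\big)^2+\sum_{x\in S}\delta_U(x)^2.\end{aligned}$$
Give each world the weight $\exp\big(-n^{d-3}(V+E-n|S|)\big)$. After expanding the squares, $V+E-n|S|$ is a linear combination of counts of quantifier-free formulae in at most three variables. So this is a plain $d$-variable MLN.

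*A world of large weight.* Take a linear order in which the copy of the original of rank $t$ lies above exactly $\lfloor t/2\rfloor$ originals. Choose $U$ to contain $\lfloor(n/\kappa)(t/n)^\kappa\rfloor$ of the lowest $t$ originals, for every $t$. This is possible because the function inside the floor has slope at most 1. Let $S$ be the lowest $\lfloor n^\beta/2\rfloor$ originals. Then $V=0$, and $\delta_U(x)^2\le n/4$ on $S$. The other terms of $E$ total $O(n)$. Hence $V+E-n|S|\le-n^{1+\beta}/4$.

*Large sets are costly.* Let $s=|S|\ge4$. We claim that $E\le2ns$ implies $s\le Cn^\beta$.

Use the ranking of Lemma 3. Let $g(t)$ be the number of members of $U$ among the lowest $\lfloor t\rfloor$ originals. Replacing $\succ$ by the ranking changes $\delta(p)$ and $\delta_U(p)$ by at most $\mathrm{err}(p)$. Also $|g(t)-g(t')|\le|t-t'|+1$. The first three terms of $E$ therefore give
$$\int_0^n\big(g(t/2)-\lambda g(t)\big)^2\,dt\le C(E+n)\le Cns.$$
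Let $\bar g(t)$ be the average of $g$ on $[0,t]$. By the Cauchy–Schwarz inequality, $\bar g(t/2)\ge\lambda\bar g(t)-C\sqrt{ns/t}$. The fourth term of $E$ gives $|U|\ge n/(2\kappa)$, so $\bar g(n)\ge cn$. Iterating and summing a geometric series, we get for every $t=2^{-j}n$
$$\bar g(t)\ge cn(t/n)^\kappa-C\sqrt{ns/t}.\tag{5}$$
At least $s/4$ members of $S$ lie above the lowest $\lfloor s/2\rfloor$ originals. So the last term of $E$, together with Lemma 3, gives $g(s/2)\le C\sqrt n$. Apply (5) with $s/4<t\le s/2$. Since $g$ is non-decreasing, $n(s/n)^\kappa\le C\sqrt n$, which is the claim.

*Conclusion.* If $s>Cn^\beta$, then $E-ns>ns$. If $s<n^\beta/8$, then $E-ns\ge-n^{1+\beta}/8$. By Lemma 3, the sum of $e^{-V}$ over all worlds is $e^{O(nL)}$. Dividing by the weight of the world constructed above proves the lemma. □

**Proposition 6.** *For $d\ge3$ and every real $\alpha\in[0,d-1]\cup\{d\}$, some plain $d$-variable MLN has $|\Lambda_n|=\Theta(n^\alpha)$.*

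*Proof.* For an integer $\alpha$, use the formula $q$ with $\alpha$ additional free variables.

For a non-integer $\alpha\in(1,d-1)$, write $\alpha=j+2\beta$ with an integer $0\le j\le d-3$ and $\frac12<\beta<1$. Take the MLN of Lemma 4, and add the factor $\exp(-n^j|S|^2)$ when $q$ is true. Then $\Lambda_n=\log\mathbb E\exp(-n^j|S|^2)$. This is $-\Theta(n^\alpha)$, because $\alpha<d-2+\beta$.

For $\alpha\in(0,1)$ we take repeated square roots, as in Example 1. Say that $S$ is *held at degree $\beta$* if
$$\Pr(|S|=s)\le\exp\big(-c\max(s,n^\beta)^2\big)$$
for all $s$ outside a window $[cn^\beta,Cn^\beta]$. Lemma 4 with $d=3$ gives such a set for $\frac12<\beta<1$. The whole population gives one for $\beta=1$.

Suppose $S$ is held at degree $\beta$. Add a unary predicate $S'$ with the factor $\exp(3|S||S'|-|S'|^3)$. We show that $S'$ is held at degree $\beta/2$.

Given $|S|=s$, the value $|S'|=t$ has weight $\binom nte^{3st-t^3}$. Put $\sigma=\max(s,n^\beta)$. This weight is at most $e^{-t^3/2}$ when $t\ge3\sqrt\sigma$. So the total over $t$ lies between 1 and $\exp(C\sigma^{3/2})$, and $S$ is still held at degree $\beta$. When $s$ is in its window, the total is at least $\exp(s^{3/2})$.

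Now let $t$ lie outside a sufficiently wide window $[cn^{\beta/2},Cn^{\beta/2}]$. There are three cases for the probability of the pair $(s,t)$:

- If $t\ge3\sqrt\sigma$, it is at most $e^{-t^3/2}$.
- If $t<3\sqrt\sigma$ and $s$ is outside its window, it is at most $e^{-c\sigma^2}$.
- Otherwise $s$ is in its window and $t$ is below its window, so it is at most $\exp(-cn^{3\beta/2})$.

Summing over $s$ shows that $S'$ is held at degree $\beta/2$.

Every $\alpha\in(0,1)$ has the form $\beta/2^r$ with $\frac12<\beta\le1$. So some plain three-variable MLN holds a set $S$ at degree $\alpha$. Giving $q\wedge S(x)$ weight $-1$ yields $\Lambda_n=\log\mathbb E\,e^{-|S|}=-\Theta(n^\alpha)$. □

### 5.2 Quantifiers and Hard Formulae

With three variables, quantifiers and hard formulae close the remaining gap.

**Proposition 7.** *For $d\ge3$ and every real $\alpha\in(d-1,d)$, some $d$-variable MLN has $|\Lambda_n|=\Theta(n^\alpha)$.*

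*Proof.* Put $\beta=\alpha-d+1$ and $l=\lceil\log_2n\rceil$. Hard formulae impose a linear order, which identifies the population with $0,\dots,n-1$. Further hard formulae define, in turn, the relations $y=2x$, $y=2^x$ and $y=x\bmod l$. Here $x<l$ holds exactly when $2^x$ is in the population. Each relation is determined by its value at $x=0$ and a recursion from $x-1$ to $x$. The recursions are compositions of binary relations, so three variables suffice.

Mark exactly one element $k<l$. Define $U(x)$ to mean $x\bmod l<k$, and $S(x)$ to mean $x<2^k$. Each value of $k$ has $n!$ worlds, and $|U|=nk/l+O(l)$.

Add the factor $\exp(-n^{d-2}(|U|-\beta n)^2)$, which uses $d$ variables. Then $|k-\beta l|\le2$, and hence $|S|=\Theta(n^\beta)$, except with probability $\exp(-cn^d/l^2)$. Finally add the factor $\exp(-n^{d-1}|S|)$ when $q$ is true. Since $\alpha<d$, we get $\Lambda_n=-\Theta(n^\alpha)$. □

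**Proposition 8.** *The possible degrees are exactly those in Table 1. Each degree $\alpha$ in the table is attained with $|\Lambda_n|=\Theta(n^\alpha)$.*

*Proof.* With $d$ variables there are $e^{O(n^d)}$ worlds, and every positive weight lies between $e^{-Cn^d}$ and $e^{Cn^d}$. So no degree exceeds $d$. Propositions 2 and 3, and Proposition 5 applied to $Z_n(q)$ and $Z_n(\neg q)$, give the other exclusions. The formula $q$ with additional free variables gives the integer degrees. Propositions 4, 6 and 7 give the rest. □

## 6 Conclusion

Square-root growth of the log-odds is possible in Markov logic. Without counting quantifiers it takes exactly three logical variables: three weighted formulae suffice, and no two-variable network achieves it.

- A two-variable MLN without counting quantifiers commits the modeler to log-odds that are a polynomial of degree at most two in the population size, up to an error of $O(\log^2n)$. Hidden predicates, ordinary quantifiers and hard formulae do not change this.
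- Counting quantifiers keep inference polynomial in the population size and add every degree between 0 and 1.
- In a plain MLN, a non-integer degree $\alpha$ takes exactly $\max(3,\lceil\alpha\rceil+1)$ variables. With ordinary quantifiers and hard formulae it takes exactly $\max(3,\lceil\alpha\rceil)$.

Two questions remain open. We have not determined which degrees in $(d-1,d)$ occur for $d\ge3$ when hard formulae are allowed but quantifiers are not. We also do not know whether one can decide, for a two-variable MLN with rational factors, that both coefficients in Proposition 2 vanish.
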